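# Data Amplification for Entropy: Sharp Thresholds and Optimal Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator amplifies data if, on every distribution, its loss with $n$ samples is at most that of the empirical estimator with $m\gg n$ samples, plus a small slack. We determine how far this is possible for Shannon entropy. Let $m\approx cn\log n$. There is a constant $\kappa$, with $4/3\le\kappa<1.62$, such that the optimal slack is $(1+o(1))\log^2n/(16n)$ for $c<\kappa/2$, is $n^{-2(1-c/\kappa)+o(1)}$ for $\kappa/2\le c\le\kappa$, and does not vanish for $c>\kappa$. Earlier slack bounds decayed only logarithmically, and only for $m=o(n\log n)$.

We also answer a question of Hao, Orlitsky, Suresh, and Wu about Rényi entropy. Each non-integer order has a sharp threshold of order $n\log n$, and an integer order $\alpha\ge2$ can be amplified exactly when $m=o(n^{\alpha/(\alpha-1)})$.

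## 1 Entropy Properties

Let $\mathcal D$ be the set of finitely supported distributions on $\mathbb N$. No bound on the support size is assumed. Logarithms are natural, and $a\wedge b=\min\{a,b\}$. We study two properties of $p\in\mathcal D$.

**Shannon entropy** $H(p)=-\sum_xp_x\log p_x$ is additive over the symbols.

**Rényi entropy** $H_\alpha(p)=\frac1{1-\alpha}\log\sum_xp_x^\alpha$, of order $\alpha>0$, $\alpha\ne1$, is not additive.

As in [1], we use Poisson sampling: a sample of size $n$ consists of $N\sim\mathrm{Poi}(n)$ independent draws. The counts $N_x\sim\mathrm{Poi}(np_x)$ are then independent. The loss $L_{\hat H}(p,n)$ of an estimator $\hat H$ is its mean squared error. The *empirical estimator* $H^E$ evaluates the property at the empirical distribution, and returns $0$ on the empty sample.

## 2 Recent Results

The min-max loss of estimating Shannon entropy on $k$ symbols is known up to constant factors, and $\Theta(k/\log k)$ samples are needed for constant accuracy [3–5]. Adaptive and unified estimators appear in [6, 7]. For Rényi entropy, min-max sample complexities were found in [8] for integer orders and in [9] for the others; see also [10].

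Hao, Orlitsky, Suresh, and Wu [1] proposed a comparison that holds for each distribution separately. Following their theorem, call a property *amplifiable to* $m=m(n)$ if there are estimators $\hat H$ and numbers $\epsilon_n\to0$ such that
$$L_{\hat H}(p,n)\le(1+\epsilon_n)L_{H^E}(p,m)+\epsilon_n\qquad\text{for all }p\in\mathcal D.$$
They amplified many additive properties to $n\log^{1/2-\epsilon}n$, and for Shannon entropy they stated a slack of order $\log^{-2-2\epsilon}n$. They asked whether $n\log n$ can be reached, what the optimal slack is, and whether Rényi entropy can be amplified.

The closest other result is by Hao and Orlitsky [2, Theorem 1]. Under absolute loss, they match the empirical entropy with $\varepsilon n\log n$ samples, $\varepsilon\le1$, up to a slack that is $O(\varepsilon)$ uniformly in $p$. This slack vanishes when $m=o(n\log n)$. They also note that min-max bounds limit the amplification factor to $O(\log n)$.

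## 3 New Results

Throughout, $t=m/n\to\infty$ is the amplification factor. Define the *optimal slack* for Shannon entropy by
$$S(n,m)=\inf_{\hat H}\sup_{p\in\mathcal D}\big\{L_{\hat H}(p,n)-L_{H^E}(p,m)\big\}.$$
The constant $\kappa$ below is defined by an extremal problem in Section 5.

**Theorem 1.** *Suppose $t/\log n\to c\in[0,\infty]$. Then*
$$S(n,m)=\begin{cases}(1+o(1))\dfrac{\log^2n}{16n},&c<\kappa/2,\\[2mm] n^{-2(1-c/\kappa)+o(1)},&\kappa/2\le c\le\kappa,\\[1mm] \Omega(1),&c>\kappa.\end{cases}$$
*The lower bounds remain valid if $L_{H^E}$ is multiplied by $1+o(1)$. Hence Shannon entropy is amplifiable if $c<\kappa$, and is not if $c>\kappa$.*

**Theorem 2.** $\;4/3\le\kappa<1.62$.

**Theorem 3.** *Fix $\alpha>0$, $\alpha\neq1$.*

1. *If $\alpha$ is an integer, $H_\alpha$ is amplifiable to $m$ if and only if $m=o(n^{\alpha/(\alpha-1)})$.*
2. *Otherwise, the constant $\kappa_\alpha$ of Section 7 is positive and finite. If $t/\log n\to c$, then $H_\alpha$ is amplifiable for $c<\kappa_\alpha$, and is not for $c>\kappa_\alpha$.*

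## 4 Implications

**The limit of amplification.** Shannon entropy is amplifiable to $n\log n$, as the experiments in [1] suggested, but not to $1.62\,n\log n$. At $m=n\log n$ the optimal slack lies between $n^{-0.77}$ and $n^{-1/2+o(1)}$.

**Parametric slack.** For $m=n\sqrt{\log n}$, and up to $0.66\,n\log n$, the optimal slack is asymptotic to $\log^2n/(16n)$. In this range a larger amplification factor costs nothing to first order.

**Absolute loss.** Our upper bounds for Shannon entropy use only the squared bias of $H^E$. They therefore hold under the absolute loss of [2], with the slack replaced by its square root. For $\varepsilon\le1$ this turns the slack $O(\varepsilon)$ into a negative power of $n$.

**Polynomial amplification.** For the collision entropy $H_2$, a sample of size $n$ matches the empirical estimator with any $o(n^2)$ samples.

Section 5 defines $\kappa$, Section 6 gives the estimator, and Section 7 treats Rényi entropy. All proofs are in the appendices.

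## 5 Corridors

Let $\mathcal E_\sigma$ be the space of real entire functions $F$ such that $z\mapsto F(z^2)$ has exponential type at most $\sigma$ and polynomial growth on $\mathbb R$. For functions $\ell\le u$ on $[0,\infty)$, the *type of the corridor* $[\ell,u]$ is
$$\sigma[\ell,u]=\inf\{\sigma:\text{ some }F\in\mathcal E_\sigma\text{ satisfies }\ell\le F\le u\text{ on }[0,\infty)\}.$$

Write $y_x=mp_x$ and
$$f(y)=y\log y,\qquad \phi(y)=\mathbb Ef(\mathrm{Poi}(y)),\qquad b=\phi-f\ge0.$$
Then $H(p)=\log m-\frac1m\sum_xf(y_x)$, and the empirical estimator has a downward bias of about
$$B(p)=\frac1m\sum_xb(y_x).$$
Replacing $f$ by any $F$ with $|F-f|\le b$ causes an error of at most $B(p)$. We define
$$\sigma_*=\sigma[f-b,\,f+b],\qquad \kappa=4/\sigma_*^2.$$

## 6 The Estimator $H^*$

For $F(y)=\sum_ia_iy^i$, put
$$\hat F(j)=\sum_{i\le j}a_it^i\frac{j!}{(j-i)!}.$$
Then $\hat F(N_x)$ is an unbiased estimator of $F(y_x)$.

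Fix $\sigma>\sigma'>\sigma_*$ and choose $F_1\in\mathcal E_{\sigma'}$ with $|F_1-f|\le b$. Appendix E gives an explicit such function of type $\sqrt3$. With $a=(\sigma/\sigma')^2$, set
$$F(y)=F_1(ay)/a-y\log a.$$
This dilation moves the function strictly inside the corridor. The estimator is
$$H^*=\log m+\frac1m-\frac1m\sum_x\hat F(N_x)+\theta\Big(\frac Nn-1\Big),\qquad\theta=\tfrac34\log m.$$
Unseen symbols contribute nothing, because $F(0)=0$. The last term has mean zero and reduces the variance.

The two transitions arise as follows. On a distribution with effectively $K$ symbols, $H^*$ saves order $K^2/m^2$ in squared bias and pays about $Ke^{\sigma^2t/4}/m^2$ in extra variance. The worst $K$ is about $e^{\sigma^2t/4}\approx n^{c/\kappa}$. The resulting slack passes $1/n$ when $K\approx\sqrt n$, and stops vanishing when $K\approx n$.

Several ingredients have precedents. Unbiased estimation of an approximating function is the method of [4, 5], and approximation by functions of exponential type goes back to Bernstein. Duality between linear estimators and pairs of priors was developed in [3, 4, 11]. Bessel and Laguerre expansions were used for related problems in [1, 12, 13].

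## 7 Extensions

For Rényi entropy, redefine $f(y)=y^\alpha$ and $\phi(y)=\mathbb E\,\mathrm{Poi}(y)^\alpha$. For non-integer $\alpha$, set
$$\sigma_\alpha=\begin{cases}\sigma[\phi,\,2f-\phi],&\alpha<1,\\ \sup_{0<s\le1}\sigma[2sf-s^2\phi,\,\phi],&\alpha>1,\end{cases}\qquad\kappa_\alpha=\frac{4(\alpha\wedge1)}{\sigma_\alpha^2}.$$
For $\alpha>1$, the logarithm in $H_\alpha$ leads to a family of corridors, and our estimator takes a maximum over that family. For integer orders it suffices to truncate the unbiased power-sum estimator of [8].

## 8 Conclusion

We found the limit of data amplification for entropy of every finite positive order, and the optimal slack for Shannon entropy. The thresholds are given by extremal problems, and we do not know closed forms for them. We also leave open whether amplification is possible exactly at $c=\kappa$ or $c=\kappa_\alpha$.

---

## A Preliminary Results

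Constants may depend on fixed functions and parameters, but never on $n$, $m$, or $p$. A function is *rapidly decreasing* if it is $O(y^{-q})$ for every $q$ as $y\to\infty$.

### A.1 Entire Functions

We use three classical facts about an entire function $\Psi$ of exponential type at most $\sigma$ [14, 15].

- *Phragmén–Lindelöf.* If $|\Psi(z)|\le A(1+|z|)^\beta$ on $\mathbb R$, where $\beta\in\mathbb R$, then on $\mathbb C$
$$|\Psi(z)|\le C_\beta A(1+|z|)^\beta e^{\sigma|\operatorname{Im}z|}.\tag{1}$$
- *Bernstein's inequality.* $\sup_{\mathbb R}|\Psi'|\le\sigma\sup_{\mathbb R}|\Psi|$.
- *Paley–Wiener–Schwartz.* The functions $\Psi$ with polynomial growth on $\mathbb R$ are exactly the tempered distributions whose Fourier transforms are supported in $[-\sigma,\sigma]$.

By (1) and Cauchy's estimate, differentiation preserves $\mathcal E_\sigma$, and preserves rapid decrease within it.

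Let $\psi(z^2)$ be the squared characteristic function of a smooth even density supported in $[-\frac12,\frac12]$. Then $\psi\in\mathcal E_1$ is rapidly decreasing, and on $[0,\infty)$ it satisfies $0\le\psi\le1$ and $1-\psi(y)\asymp y\wedge1$. Put $\psi_\delta(y)=\psi(\delta^2y)$, so that $\psi_\delta\in\mathcal E_\delta$.

**Lemma 1.** *Let $f(y)$ be $y\log y$ or $y^\alpha$. For every $\sigma>0$ there is $F_0\in\mathcal E_\sigma$ with $F_0(0)=0$ such that $F_0-f$ and all its derivatives are rapidly decreasing.*

*Proof.* Convolve $f(z^2)$ with a real even Schwartz kernel whose Fourier transform is supported in $[-\sigma,\sigma]$ and equals $1$ near $0$. The kernel has integral one and all its other moments vanish. Taylor-expand $f(z^2)$ to arbitrarily high order within distance $|z|/2$ of $z$. The remainder and the kernel's tail show that the convolution error and its derivatives decrease rapidly. Finally, subtract a multiple of $\psi_\sigma$ to make the value at $0$ vanish. ∎

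### A.2 Unbiased Estimation

Write $V_\sigma=t^Ce^{\sigma^2t/4}$, where $t\ge2$ and $C$ is a sufficiently large constant.

**Lemma 2.** *Let $F\in\mathcal E_\sigma$ and $X\sim\mathrm{Poi}(y/t)$. Then $\mathbb E\hat F(X)=F(y)$. Moreover:*

*(a) If $F'(y)=O((1+y)^\beta)$ on $[0,\infty)$, then $\operatorname{Var}\hat F(X)\le V_\sigma\,y(1+y)^{2\beta}$.*

*(b) If $F''(y)=O((1+y)^{-1})$ on $[0,\infty)$, then $\operatorname{Var}\hat F(X)\le tyF'(y)^2+V_\sigma(y\wedge1)$.*

*Proof.* Assume $y>0$. Let $Z$ be standard complex Gaussian, so that $\mathbb EZ^i\bar Z^j=i!\,\mathbb 1_{i=j}$, and put $\zeta=\sqrt{ty}\,Z$. With $\lambda=y/t$, falling factorials satisfy
$$\mathbb E(X)_j(X)_k=\sum_i\binom ji\binom ki\,i!\,\lambda^{j+k-i}.$$
For polynomial $F$ this gives unbiasedness and
$$\operatorname{Var}\hat F(X)=\sum_{i\ge1}\frac{(ty)^iF^{(i)}(y)^2}{i!}=\mathbb E|F(y+\zeta)-F(y)|^2.$$
Both extend to $\mathcal E_\sigma$ by dominated convergence, since the Taylor coefficients satisfy $a_i=O(1/i!)$.

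Let $\xi$ lie on the segment from $y$ to $y+\zeta$. The identity
$$|\xi-y|^2=(|\xi|-y)^2+4y(\operatorname{Im}\sqrt\xi)^2$$
gives $|\operatorname{Im}\sqrt\xi|\le\sqrt t|Z|/2$. Put $W=1+t|Z|^2$. Since $2|\zeta|\le y+t|Z|^2$, the numbers $1+|\xi|$ and $1+y$ are within a factor $2W$ of each other.

In case (a), applying (1) to $F'(z^2)$ yields
$$|F(y+\zeta)-F(y)|\le C\sqrt y\,(1+y)^\beta W^Ce^{\sigma\sqrt t|Z|/2}.$$
In case (b), applying (1) to $F''(z^2)$ yields
$$|F(y+\zeta)-F(y)-F'(y)\zeta|\le C\frac{y}{1+y}W^2e^{\sigma\sqrt t|Z|/2},$$
and this remainder is orthogonal to $\zeta$ by rotation invariance. As $|Z|$ has density $2re^{-r^2}$, completing the square gives $\mathbb E\,W^{q}e^{\sigma\sqrt t|Z|}\le t^{O(1)}e^{\sigma^2t/4}$ for each fixed $q$. Both claims follow. ∎

### A.3 The Empirical Estimator

For Shannon entropy, $b(y)=yw(y)$, where
$$w(y)=U(y)-\log y,\qquad U(y)=\mathbb E\log(1+\mathrm{Poi}(y)).$$

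**Lemma 3.** *The function $U$ is concave, $w$ is strictly decreasing, and $w(y)\le\frac1{2y}+\frac1{2y^2}$. Also $0<b\le1$ on $(0,\infty)$, $b\ge\frac12$ on $[1,\infty)$, and $b(y)\to\frac12$ as $y\to\infty$.*

*Proof.* Frullani's integral, with $X\sim\mathrm{Poi}(y)$, gives
$$U'(y)=\mathbb E\log\frac{X+2}{X+1}=\int_0^1\frac{v\,e^{-yv}}{-\log(1-v)}\,dv.$$
Jensen's inequality gives $0\le w(y)\le\log(1+1/y)$. Integrating from infinity,
$$w(y)=\int_0^\infty e^{-yv}\rho(v)\,dv,$$
where $\rho(v)=1/v+1/\log(1-v)$ for $v<1$, and $\rho(v)=1/v$ for $v\ge1$. Comparing power series on $(0,1)$ shows
$$\frac{2v}{2-v}\le-\log(1-v)\le\frac{2v}{(1-v)(2+v)}.$$
Thus $0<\rho\le1\wedge\frac{1+v}2$, with $\rho\ge\frac12$ on $(0,2]$ and $\rho\le\frac12$ on $[2,\infty)$. This proves all claims except $b\ge\frac12$.

For that claim, note that
$$e^{2y}\Big(w(y)-\frac1{2y}\Big)=\int_0^\infty e^{y(2-v)}\big(\rho(v)-\tfrac12\big)dv$$
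increases in $y$, and $w(1)\ge e^{-1}(\log2+\frac12\log3+\frac16\log4)>\frac12$. ∎

Let $M_x\sim\mathrm{Poi}(y_x)$ be the counts in the larger sample, and let $M$ be their sum. We use the Poisson Poincaré inequality [16]: $\operatorname{Var}T\le\sum_xy_x\mathbb E(D_xT)^2$, where $D_xT$ is the change in a statistic $T$ when $M_x$ increases by one.

**Lemma 4.** *With $m$ samples, uniformly in $p$,*
$$H(p)-\mathbb EH^E\ge B(p)-\frac1m,\qquad \sqrt{L_{H^E}(p,m)}\le B(p)+O\Big(\frac{\log m}{\sqrt m}\Big).$$

*Proof.* Put $T=MH^E=f(M)-\sum_xf(M_x)$. Then
$$\mathbb ET/m=H(p)-B(p)+b(m)/m.$$
An empirical distribution is the average of its leave-one-out versions. By concavity, $\mathbb E[H^E\mid M]$ is therefore nondecreasing in $M$. Hence $\mathbb ET\ge m\,\mathbb EH^E$, which proves the first bound.

Next, $|D_xT|\le1+\log(M+1)$, so $\operatorname{Var}T=O(m\log^2m)$. Together with $|H^E-T/m|\le|1-M/m|\log(M+1)$, this proves the second. ∎

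## B The Loss of $H^*$

Assume $t=O(\log n)$, and let $K=\sum_x(y_x\wedge1)$.

### B.1 Bounding the Bias

The function $F$ of Section 6 belongs to $\mathcal E_\sigma$ and satisfies $|F(y)-f(y)|\le yw(ay)$. The ratio $y(w(y)-w(ay))/(y\wedge1)$ is positive and continuous. Its limits at $0$ and $\infty$ are $\log a$ and $(1-1/a)/2$. Hence, for some $\eta>0$,
$$|F(y)-f(y)|\le b(y)-\eta(y\wedge1).$$

Let $D^E=H-\mathbb EH^E$ and
$$D=H-\mathbb EH^*=\frac1m\sum_x(F-f)(y_x)-\frac1m.$$
We use Lemma 4 and distinguish three cases.

- If $D\ge0$, then $|D|\le D^E-\eta K/m$.
- If $D<0$ and $\eta K\ge4$, then $|D|\le D^E-(\eta K-2)/m\le D^E-\eta K/(2m)$.
- If $D<0$ and $\eta K<4$, then $|D|=O(1/m)$, because $f-F\le C(y\wedge1)$.

In every case,
$$D^2\le(D^E)^2-\frac{\eta^2K^2}{4m^2}+O(m^{-2}).\tag{2}$$

### B.2 Bounding the Variance

Take $F_0\in\mathcal E_\sigma$ from Lemma 1 and put $R=F-F_0$. The function $\Psi(z)=R(z^2)$ is bounded on $\mathbb R$, and so are its derivatives by Bernstein's inequality. Since $2zR'=\Psi'$ and $4z^2R''=\Psi''-\Psi'/z$,
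$$F'(y)=\log(1+y)+O(1),\qquad F''(y)=O((1+y)^{-1}).$$
Lemma 2(b), applied to $F(y)-\theta y$, gives
$$\operatorname{Var}H^*\le\frac t{m^2}\sum_xy_x(F'(y_x)-\theta)^2+\frac{KV_\sigma}{m^2}.$$

Put $y_*=\sqrt m/\log^2m$. For $y_*\le y\le m$ we have $|F'(y)-\theta|\le(\frac14+o(1))\log m$. For $y<y_*$ we have $y(F'(y)-\theta)^2\le C\sqrt m\,(y\wedge1)$. Therefore
$$\operatorname{Var}H^*\le(1+o(1))\frac{\log^2n}{16n}+\frac{K(V_\sigma+Ct\sqrt m)}{m^2}.$$
Add (2) and maximize the resulting quadratic in $K$. Since $t^2/m=o(\log^2n/n)$,
$$L_{H^*}(p,n)\le(D^E)^2+(1+o(1))\frac{\log^2n}{16n}+O\Big(\frac{V_\sigma^2}{m^2}\Big).\tag{3}$$

## C Hard Distributions

Write a corridor as $[\ell,u]=[g-r,g+r]$. Call it *regular* if:

- $g$ and $r$ are continuous and vanish at $0$, and $r>0$ on $(0,\infty)$;
- $r(y)\asymp y^\beta$ at infinity, for some real $\beta$;
- for every $\sigma>0$, some $F_0\in\mathcal E_\sigma$ has $F_0(0)=0$ and $g-F_0=o(r)$ at infinity.

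The Shannon corridor is regular by Lemmas 1 and 3.

### C.1 From Corridors to Priors

**Lemma 5.** *Let $[\ell,u]$ be regular and $0<\sigma<\sigma[\ell,u]$. There are probability measures $\mu_0,\mu_1$ on $[0,\infty)$, independent of $t$, with a common mean $\bar y>0$ and any prescribed number of finite moments, such that*
$$\int\ell\,d\mu_1>\int u\,d\mu_0.\tag{4}$$
*The mixtures $Q_i=\int\mathrm{Poi}(y/t)\,\mu_i(dy)$ satisfy $\chi^2(Q_1\|Q_0)=O(e^{-\sigma^2t/4})$.*

*Proof.* Fix $\sigma<\sigma'<\sigma''<\sigma[\ell,u]$.

*Step 1: widening the corridor.* We claim that for some $\eta>0$, no $F\in\mathcal E_{\sigma''}$ with $F(0)=0$ satisfies $|F-g|\le(1+\eta)r$ on $[\eta,\infty)$.

Otherwise, choose such an $F_\eta$ for each $\eta$. The function $F_\eta(z^2)\psi(z^2)$ has a finite supremum norm $A_\eta$ on $\mathbb R$. Outside $[-\sqrt\eta,\sqrt\eta]$ it is bounded by a constant $C$ independent of $\eta\le1$. Bernstein's inequality gives $A_\eta\le C+(\sigma''+1)\sqrt\eta\,A_\eta$, so $A_\eta\le2C$ for small $\eta$.

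The $F_\eta$ thus obey a common polynomial bound on $[0,\infty)$. By (1) and Montel's theorem, a subsequence converges as $\eta\to0$ to a member of $\mathcal E_{\sigma''}$ lying in the corridor. This contradicts $\sigma''<\sigma[\ell,u]$.

*Step 2: duality.* Take $F_0\in\mathcal E_{\sigma'}$ from the definition of regularity. Let $\mathcal R$ consist of the rapidly decreasing $R\in\mathcal E_{\sigma''}$ with $R(0)=0$. In $C_0[\eta,\infty)$, the function $(g-F_0)/r$ is at distance at least $1+\eta$ from $\{R/r:R\in\mathcal R\}$. The Hahn–Banach and Riesz theorems give a locally finite signed measure $\nu$ on $[\eta,\infty)$ that annihilates $\mathcal R$ and satisfies
$$\int r\,d|\nu|=1,\qquad\int(g-F_0)\,d\nu\ge1+\eta.$$

For $0<\delta<\sigma''-\sigma'$, let $\nu'$ be $\psi_\delta\nu$ plus the atom at $0$ that makes its total mass zero. All moments of $|\nu'|$ are finite. Moreover $\nu'$ annihilates every $F\in\mathcal E_{\sigma'}$, because $(F-F(0))\psi_\delta\in\mathcal R$. By dominated convergence, for small $\delta$,
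$$\int g\,d\nu'=\int(g-F_0)\psi_\delta\,d\nu>1\ge\int r\,d|\nu'|.$$

The normalized positive and negative parts of $\nu'$ therefore satisfy (4) and have equal means. Mix each with the same small weight of the density proportional to $(1+y)^{-q}$, with $q$ large. This defines $\mu_1$ and $\mu_0$ and preserves (4). Their difference is a multiple of $\nu'$.

*Step 3: the Poisson mixtures.* The Laguerre polynomials $\mathcal L_j$ satisfy $|\mathcal L_j(v)|\le e^{v/2}$ for $v\ge0$ [17], and
$$e^{-\lambda}\frac{\lambda^j}{j!}=\int_0^\infty e^{-v}\mathcal L_j(v)J_0(2\sqrt{v\lambda})\,dv.$$
The identity follows from their generating function and $\int_0^\infty e^{-sv}J_0(2\sqrt{v\lambda})\,dv=e^{-\lambda/s}/s$.

The function $y\mapsto J_0(2\sqrt{vy/t})$ is bounded by one on $[0,\infty)$. It belongs to $\mathcal E_{\sigma'}$ when $v\le\sigma'^2t/4$, and is then annihilated by $\nu'$. Hence
$$|Q_1(j)-Q_0(j)|\le Ce^{-\sigma'^2t/8}.$$
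Since $|\nu'|$ has all moments, Markov's inequality also gives $|Q_1(j)-Q_0(j)|\le C_k(1+j)^{-k}$ for every $k$, uniformly in $t\ge1$. Integrating the common density over $[tj,t(j+1)]$ gives $Q_0(j)\ge C^{-1}(t(1+j))^{-q-1}$.

Bound $|Q_1(j)-Q_0(j)|^2$ by the first estimate to the power $2-\epsilon$ times the second to the power $\epsilon$. Taking $\epsilon$ small and then $k$ large proves the $\chi^2$ bound. ∎

### C.2 From Priors to Loss

Given an integer $K\le m/\bar y$, define *prior $i$* as follows. Draw $Y_1,\dots,Y_K$ independently from $\mu_i$, and put
$$Y_0=m-K\bar y,\qquad T=\sum_{x=0}^KY_x,\qquad p_x=Y_x/T.$$
Note that $T=m+O_P(\sqrt K)$. If $T=0$, choose $p$ arbitrarily.

**Lemma 6.** *If $Ke^{-\sigma^2t/4}\to0$, the laws of the size-$n$ sample under the two priors have total variation distance $o(1)$.*

*Proof.* Suppose first that the number of draws is $\mathrm{Poi}(T/t)$. The count of symbol $0$ then has the same law under both priors, and the other counts are independent with law $Q_i$. So the claim follows from Lemma 5. Since $T/t-n=O_P(\sqrt m/t)=o_P(\sqrt n)$, changing the number of draws to $\mathrm{Poi}(n)$ costs $o(1)$ in total variation. ∎

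For two sample laws $P_0,P_1$ and numbers $v_0,v_1$, the triangle inequality in $L^2(P_0\wedge P_1)$ gives
$$\sum_{i=0,1}\sqrt{\mathbb E_i(\hat H-v_i)^2}\ge|v_0-v_1|\sqrt{1-\mathrm{TV}(P_0,P_1)}.\tag{5}$$

**Lemma 7.** *Consider two priors whose sample laws have total variation distance $o(1)$. Let $\Delta=|v_0-v_1|>0$, and let $e_0,e_1\ge0$ satisfy $e_0+e_1\le(1-\gamma)\Delta$ for a fixed $\gamma>0$. Suppose that under prior $i$ the property equals $v_i+o_P(\Delta)$, and $\sqrt{L_{H^E}(p,m)}\le e_i+o_P(\Delta)$. Then, for large $n$, every estimator has a $p$ with*
$$L_{H^E}(p,m)\le\Delta^2,\qquad L_{\hat H}(p,n)\ge L_{H^E}(p,m)+\gamma^2\Delta^2/10.$$

*Proof.* Condition each prior on an event of probability $1-o(1)$ on which both error terms are uniformly $o(\Delta)$. By (5), the square roots of the two average losses of $\hat H$ sum to at least $(1-o(1))\Delta$. One of them is therefore at least $e_i+\gamma\Delta/3$. Choose a $p$ from that conditioned prior whose loss is at least the average. ∎

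## D Proof of Theorem 1

Appendix E shows independently that $0<\sigma_*<\infty$.

**Upper bounds.** In (3), $(D^E)^2\le L_{H^E}(p,m)$ and $V_\sigma^2/m^2=n^{-2+c\sigma^2/2+o(1)}$. Taking $\sigma$ arbitrarily close to $\sigma_*$ proves the upper bounds for $c\le\kappa$.

**Lower bound for $c\le\kappa/2$.** Let $k=\lfloor\sqrt n\rfloor$ and $p=(1-q,q/k,\dots,q/k)$, with $|q-\frac12|\le\epsilon$. Since $B(p)\le(k+1)/m$ and $t\to\infty$, Lemma 4 gives $L_{H^E}(p,m)=o(\log^2n/n)$.

Here $dH/dq=\log k+O(1)$, and the Fisher information is $I(q)=n/(q(1-q))$. Fix a smooth prior density that vanishes at the ends of the interval and has finite Fisher information $I_0$. The van Trees inequality [18] bounds the average loss of every estimator below by
$$\frac{(\mathbb E\,dH/dq)^2}{\mathbb EI(q)+I_0}\ge(1-4\epsilon^2-o(1))\frac{\log^2n}{16n}.$$
Now let $\epsilon\to0$.

**Lower bound for $c>\kappa/2$.** If $c\le\kappa$, take $K=\lfloor n^\beta\rfloor$ with $\frac12<\beta<c/\kappa$. If $c>\kappa$, take $K=\lfloor m/\bar y\rfloor$. In both cases Lemma 6 applies to the Shannon corridor when $\sigma<\sigma_*$ is close enough to $\sigma_*$.

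Since $H(p)=\log T-\frac1T\sum_xf(Y_x)$, under prior $i$ we have $H(p)=v_i+O_P(\sqrt K\log m/m)$, where
$$v_i=\log m-\frac{f(Y_0)}m-\frac Km\int f\,d\mu_i.$$
The function $b$ is bounded and continuous, and $T/m\to1$ in probability. Thus
$$B(p)=e_i+o_P(K/m),\qquad e_i=\frac Km\int b\,d\mu_i.$$

By (4), $\Delta\asymp K/m$ and $e_0+e_1\le(1-\gamma)\Delta$ for a fixed $\gamma>0$. As $K\gg\sqrt m\log m$, the error in $H(p)$ and the error term in Lemma 4 are both $o_P(\Delta)$. Lemma 7 gives $S(n,m)=\Omega(K^2/m^2)$. For $c>\kappa$ this is a positive constant. For $c\le\kappa$, let $\beta\uparrow c/\kappa$.

In each lower bound, the empirical loss on the hard distribution is at most a constant times the bound proved. Multiplying it by $1+o(1)$ therefore changes nothing. ∎

## E Proof of Theorem 2

### E.1 A Function in the Corridor

Let $z=\sqrt{3y}$, and let $\gamma_E$ be Euler's constant. Define
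$$G(y)=g_0+2\int_0^1(1-\cos sz)\Big(\frac1s-\frac{7-s^2}6\Big)ds,\qquad g_0=\frac{20}9-2\gamma_E-\log3=-0.0308\ldots$$
Then $yG(y)\in\mathcal E_{\sqrt3}$. We show that $|G(y)-\log y|\le w(y)$, which gives $\kappa\ge4/3$.

*Case $y\le2$.* The weight in the integral equals $(1-s)(2-s)(3+s)/(6s)$, which is nonnegative. The Taylor bounds for the cosine give
$$g_0+\tfrac{13}{30}y-\tfrac{17}{560}y^2\le G(y)\le\tfrac{13}{30}y.$$
By Lemma 3, $U$ is concave, with $U(0)=0$ and $U(2)\ge\log2+\frac14>\frac{13}{15}$. Hence $G\le U=\log y+w$. Also $\frac{13}{30}-\frac{17}{280}>\frac1e$ and $w(y)\ge w(2)\ge\frac14$, so
$$G(y)\ge g_0+y/e\ge\log y-w(y).$$

*Case $y\ge2$.* Use
$$\int_0^1\frac{1-\cos sz}s\,ds=\gamma_E+\log z+\int_1^\infty\frac{\cos sz}s\,ds$$
and integrate by parts twice. This gives $y(G(y)-\log y)=Q(z)/3$, where
$$Q(z)=\frac43\cos z+\frac{2\sin z}{3z}-4\int_1^\infty\frac{\cos sz}{s^3}\,ds.$$
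Let $X$ have density $x^2e^{-x}/2$ on $(0,\infty)$. Since $s^{-3}=\mathbb Ee^{-(s-1)X}$,
$$Q(z)=\operatorname{Re}\Big[e^{iz}\,\mathbb E\Big(\frac43-\frac{2i}{3z}-\frac4{X-iz}\Big)\Big].$$
Now $z^2\ge6$ and $\mathbb E(2-X)_+=9e^{-2}-1<0.219$. By Jensen's inequality,
$$Q(z)^2\le\frac{16}9+\frac4{9z^2}+\frac{32}3\mathbb E\frac{2-X}{X^2+z^2}\le\frac{16}9+\frac16\Big(\frac49+\frac{32}3\cdot0.219\Big)<\frac94.$$
Thus $|Q|/3<\frac12\le b(y)$, as required.

### E.2 An Obstruction

Let $0<c<\kappa$, $\sigma=2/\sqrt c$, and $h=\pi/\sigma$. Some $F\in\mathcal E_{\sigma'}$ with $\sigma'<\sigma$ lies in the corridor. The even entire function $\Gamma(z)=F(z^2)/z^2$ satisfies
$$|\Gamma(z)-\log z^2|\le w(z^2)\quad(z\in\mathbb R\setminus\{0\}),\qquad\Gamma(0)\le U(0)=0.$$

The second difference $2\Gamma(z)-\Gamma(z+h)-\Gamma(z-h)$ is $O(z^{-2})$, and its Fourier transform is supported in $[-\sigma',\sigma']$. By Poisson summation, its alternating sum over $h\mathbb Z$ vanishes. Since $\Gamma(z+h)-\Gamma(z)\to0$, this means that, as $J\to\infty$ through even integers,
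$$\Gamma(0)+2\sum_{j=1}^{J-1}(-1)^j\Gamma(jh)+\Gamma(Jh)\to0.$$
Wallis's product gives
$$2\sum_{j=1}^{J-1}(-1)^j\log(j^2h^2)+\log(J^2h^2)\to\log\frac{\pi^2}{4h^2}=-\log c.$$
Subtracting and using Lemma 3,
$$\log c\le\Gamma(0)+2\sum_{j\ge1}w\Big(\frac{c\pi^2j^2}4\Big)\le\frac2{3c}+\frac8{45c^2}.$$
At $c=1.62$ the left side exceeds $0.482$ and the right side is below $0.480$. By continuity, $\kappa<1.62$. ∎

## F Proof of Theorem 3

Now $f(y)=y^\alpha$. Standard Poisson moment estimates give $\phi(y)\asymp y(1+y)^{\alpha-1}$, with $\phi(y)\sim y$ at zero and $\phi(y)-f(y)\sim\frac{\alpha(\alpha-1)}2y^{\alpha-1}$ at infinity. For $y>0$, $\phi(y)$ exceeds both $y$ and $f(y)$ if $\alpha>1$, and is below both if $\alpha<1$. With Lemma 1, these facts show that all corridors in Section 7 are regular and contain $f$.

### F.1 The Empirical Estimator

Put
$$A=\sum_xf(y_x),\qquad\Phi=\sum_x\phi(y_x),\qquad\mathcal H(a)=\frac{\log(a/m^\alpha)}{1-\alpha},$$
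so that $H_\alpha(p)=\mathcal H(A)$. We have $C^{-1}m^{\alpha\wedge1}\le\Phi\le Cm^{\max\{\alpha,1\}}$ and
$$\sum_xy_x(1+y_x)^{2\alpha-2}\le C\Phi^2m^{-\vartheta},\qquad\vartheta=\alpha\wedge\alpha^{-1}.\tag{6}$$
Indeed, the sum is $O(\Phi)$ for $\alpha<1$ and $O(\Phi^{2-1/\alpha})$ for $\alpha>1$.

By the Poincaré inequality, $\operatorname{Var}\sum_xM_x^\alpha$ is at most a constant times the left side of (6). Chebyshev's inequality, applied to this sum and to $M$, gives $H^E=\mathcal H(\Phi)+o(1)$ outside an event of probability $m^{-\Omega(1)}$. Since $0\le H^E\le\log(M+1)$ and $\mathcal H(\Phi)=O(\log m)$, uniformly in $p$,
$$\sqrt{L_{H^E}(p,m)}=|\mathcal H(A)-\mathcal H(\Phi)|+o(1).\tag{7}$$
Note that $|\mathcal H(a)-\mathcal H(A)|\le|\mathcal H(\Phi)-\mathcal H(A)|$ exactly when $a$ lies between $\Phi$ and $A^2/\Phi$.

### F.2 Non-integer Orders: The Constants

Suppose $\sigma_\alpha=0$. By (1), Montel's theorem, and Liouville's theorem, some polynomial would lie within $|\phi-f|=O(y^{\alpha-1})$ of $y^\alpha$ at infinity. This is impossible for non-integer $\alpha$, so $\sigma_\alpha>0$.

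To prove $\sigma_\alpha<\infty$, it suffices to find a member of some $\mathcal E_\sigma$ between $f$ and $\phi$.

For $\alpha>1$, take $F_0\in\mathcal E_1$ from Lemma 1 and let $F_1=F_0+C(1-\psi)$. For large $C$ we have $0\le F_1-f\le C'(y\wedge1)$. Hence, for large $a$,
$$0\le a^{-\alpha}F_1(ay)-f(y)\le C'a^{1-\alpha}(y\wedge1)\le\phi(y)-f(y).$$

For $\alpha<1$, let $\Xi$ be the distribution function with density proportional to $\psi(v)v^{-\alpha}$ on $(0,\infty)$. Then $F(y)=y^\alpha\Xi(ay)$ is at most $f(y)$. It is proportional to $y\int_0^a\psi(sy)s^{-\alpha}ds$, so it belongs to $\mathcal E_{\sqrt a}$. For some $\eta>0$,
$$\frac{\phi(y)}{f(y)}\le y^{1-\alpha}\wedge\Big(1-\frac\eta{1+y}\Big).$$
There is a $v_0$ such that $\Xi(v)\ge1-\eta/(1+v)$ for $v\ge v_0$, and $\Xi(v)\ge C^{-1}v^{1-\alpha}$ for $v\le v_0$. Hence $F\ge\phi$ for large $a$.

### F.3 Non-integer Orders: The Estimator

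Let $c<\kappa_\alpha$ and fix a small $\epsilon>0$. Choose $\sigma>\sigma_\alpha$ and $0<\delta_0<\sigma$ such that
$$c(\sigma+\delta_0)^2/4<\alpha\wedge1,\qquad c\delta_0^2/4<\vartheta.$$
Take $F_0\in\mathcal E_{\delta_0}$ from Lemma 1. Given one of the corridors $[\ell,u]$ and a function $F\in\mathcal E_\sigma$ in it, put
$$G=F_0+\psi_\delta(F-F_0),\qquad 0<\delta\le\delta_0.$$
The function $\psi_\delta F+(1-\psi_\delta)f$ lies in the corridor, and $G$ differs from it by $(1-\psi_\delta)(F_0-f)=O(\delta^2\phi)$. Fix $\delta$ so small that $\ell-\epsilon\phi\le G\le u+\epsilon\phi$.

Apply Lemma 2(a) to $F_0$ with $\beta=\alpha-1$, and to the rapidly decreasing function $G-F_0$ with $\beta=-1$. By (6),
$$\operatorname{Var}\sum_x\hat G(N_x)\le CV_{\delta_0}\Phi^2m^{-\vartheta}+CV_{\sigma+\delta_0}\Phi\le\Phi^2n^{-\Omega(1)}.$$
Thus, with probability $1-n^{-\Omega(1)}$,
$$\sum_x\ell(y_x)-2\epsilon\Phi\le\sum_x\hat G(N_x)\le\sum_xu(y_x)+2\epsilon\Phi.\tag{8}$$

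For $\alpha<1$, let $\hat a$ be this statistic. Since $2A-\Phi\le A^2/\Phi$, (8) gives
$$(1-2\epsilon)\Phi\le\hat a\le(1+2\epsilon)A^2/\Phi.$$

For $\alpha>1$, form the statistic for each $s$ in a finite $\epsilon$-net of $(0,1]$. Let $\hat a$ be the maximum of these statistics and $m$. Since $m\le\Phi$, (8) gives $\hat a\le(1+2\epsilon)\Phi$. The point $s$ nearest to $A/\Phi$ gives $\hat a\ge A^2/\Phi-3\epsilon\Phi$. If $A\le m$, then $\hat a\ge m\ge A^2/\Phi$. Otherwise $\Phi=O(A)$, so $\hat a\ge(1-O(\epsilon))A^2/\Phi$.

In both cases $\hat a$ lies between $\Phi$ and $A^2/\Phi$, up to factors $1\pm O(\epsilon)$. Clip $\hat a$ to $[1,m^{\alpha+1}]$, which can only move it toward $\Phi$, and output $\hat H=\mathcal H(\hat a)$. Even when (8) fails, $|\hat H-\mathcal H(\Phi)|=O(\log m)$. By (7),
$$\sqrt{L_{\hat H}(p,n)}\le\sqrt{L_{H^E}(p,m)}+O(\epsilon)+o(1).$$
Let $\epsilon\to0$ slowly and square. This proves amplifiability.

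### F.4 Non-integer Orders: The Lower Bound

Let $c>\kappa_\alpha$, and choose $0<\sigma<\sigma_\alpha$ with $c\sigma^2/4>\alpha\wedge1$. Apply Lemma 5 to a corridor of Section 7 whose type exceeds $\sigma$. Write $A_i=\int f\,d\mu_i$ and $\Phi_i=\int\phi\,d\mu_i$. The limits below hold in probability under prior $i$, by the law of large numbers and $T/m\to1$.

For $\alpha>1$, take $K=\lfloor m/\bar y\rfloor$. Then $A/K\to A_i$ and $\Phi/K\to\Phi_i$. By (4),
$$A_1^2/\Phi_1\ge2sA_1-s^2\Phi_1>\Phi_0.$$
Consequently,
$$\log\frac{A_1}{A_0}>\Big|\log\frac{\Phi_0}{A_0}\Big|+\Big|\log\frac{\Phi_1}{A_1}\Big|.\tag{9}$$

For $\alpha<1$, take $K=\lfloor\lambda m^\alpha\rfloor$ with $\lambda>0$ small. Then $Y_0\sim m$, so $A/m^\alpha\to1+\lambda A_i$ and $\Phi/m^\alpha\to1+\lambda\Phi_i$. Inequality (4) says that $\Phi_0+\Phi_1>2A_0$. For small $\lambda$, therefore,
$$(1+\lambda\Phi_0)(1+\lambda\Phi_1)>(1+\lambda A_0)^2.$$
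This is (9) with $1+\lambda A_i$ and $1+\lambda\Phi_i$ in place of $A_i$ and $\Phi_i$.

In both cases Lemma 6 applies. By (7) and (9), Lemma 7 applies with a constant $\Delta$, and rules out amplification.

### F.5 Integer Orders

Put $P=\sum_xp_x^\alpha$, $P_0=m^{1-\alpha}$, and $W=n^\alpha P_0$. The condition $m=o(n^{\alpha/(\alpha-1)})$ is equivalent to $W\to\infty$.

*Sufficiency.* The estimator $\hat P=n^{-\alpha}\sum_x(N_x)_\alpha$ is unbiased. The factorial-moment identity in Lemma 2 gives
$$\operatorname{Var}(n^\alpha\hat P)\le C\big(n^\alpha P+(n^\alpha P)^{2-1/\alpha}\big).$$
Let $R=\max\{P/P_0,1\}$ and $X=\max\{\hat P,P_0\}/\max\{P,P_0\}$. Then $\mathbb E(X-1)^2=O((RW)^{-1/\alpha})$. Since $X\ge1/R$, we have $|\log X|\le2(1+\log R)|X-1|$. Hence $\mathbb E\log^2X=O(W^{-1/\alpha})$, uniformly in $p$.

Thus $\hat H=\frac1{1-\alpha}\log\max\{\hat P,P_0\}$ estimates $H_\alpha\wedge\log m$ with vanishing loss. Because $\mathbb EH^E\le\log(m+1)$,
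$$\sqrt{L_{\hat H}(p,n)}\le(H_\alpha-\log m)_++o(1)\le\sqrt{L_{H^E}(p,m)}+o(1).$$

*Necessity.* Suppose $W\le C$ along a subsequence, and fix a large $\lambda$. For $i=0,1$, let $p^{(i)}$ give one symbol probability $(\lambda+i)/n$ and spread the remaining mass evenly over $m^2$ symbols. Then
$$A=t^\alpha\big((\lambda+i)^\alpha+o(1)\big),\qquad A\le\Phi\le t^\alpha\big((\lambda+i)^\alpha+C+o(1)\big).$$
By (7), both empirical losses are $O(\lambda^{-2\alpha})+o(1)$. The two entropies differ by $\Theta(1/\lambda)$, while the size-$n$ samples have total variation distance $O(\lambda^{-1/2})+o(1)$. By (5), every estimator has loss $\Omega(\lambda^{-2})$ on one of the two distributions. Since $\alpha\ge2$, a sufficiently large fixed $\lambda$ rules out amplification. ∎
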